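\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm,bbm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Mz}{\mathcal{M}_{\rm zm}}
\newcommand{\Ma}{\mathcal{M}_{\rm add}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\hf}{\tfrac12}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\TV}{TV}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Certifying the False Positive Rate of the Bayes Binary Classifier via Noisy Labels}
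\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The false positive rate (FPR) of the Bayes classifier can be estimated consistently from noisy labels. We ask whether such an estimate can be certified. Specifically, how small can a confidence set be if it must be valid for every feature distribution and every posterior, each sample has one label, and the noise distribution is unknown? We find the exact limit in two noise models. If the noise is only known to have zero mean, the limit is an explicit interval. For small noise, its length is proportional to the integrated binary entropy of the noise distribution function. If the noise is also known to be additive and independent, the limit is determined by the convolution factors of the noise. As a result, the FPR can be certified when the noise happens to be Gaussian, but in general not when it is uniform or Laplace. For Gaussian noise we also find the optimal rates, under regularity conditions that are not needed for validity. The rate is $1/\sqrt{\ln n}$ if the posterior stays away from $0$ and $1$, and $n^{-1/5}$ if a positive fraction of the features determine their class.
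\end{abstract}

\section{Introduction}

The error rates of the Bayes classifier are the natural benchmark for a trained classifier. Soft labels, which report the posterior probability of a class, allow this benchmark to be estimated directly. This has been done for the Bayes error rate~\cite{ishida,jeong23,ushio25}, for the balanced error rate and the area under the ROC curve~\cite{ushio26}, and for the false positive rate (FPR)~\cite{jeong24}. In particular, the authors in~\cite{jeong24} gave a finite-sample error bound for the FPR from exact soft labels. For labels with zero-mean noise, they proposed estimators that first denoise the labels, and they studied their consistency for finite feature spaces and for H\"older posteriors.

In this work, we ask whether an FPR estimate from noisy labels can be given an error bar. The bound for exact soft labels needs no smoothness of the posterior, and we require the same of the error bar. The difficulty is that some of what a denoiser removes as noise may be variation of the posterior on a scale finer than the spacing of the samples. The answer therefore depends on the ways in which the noise can be split into two stages, the first of which could belong to the posterior.

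We first assume only that the noise has zero mean. We find an explicit interval that every valid confidence interval must contain at every sample size, and we construct a valid interval that approaches it for every data distribution. We then assume that the noise is additive and independent of the feature, with an unknown distribution. Here the optimal limit is indexed by the convolution factors of the noise, and we characterize the noise distributions for which it is always a single point. We finally prove matching upper and lower bounds on the rate for Gaussian noise. All the lower bounds hold at each individual data distribution, and not only in the worst case.

The closest confidence intervals that we know of are those of~\cite{lin}, for the probability that the posterior exceeds a threshold. They are valid for every posterior, but they use several binary labels per feature, so that the noise is known to be binomial. Limits on distribution-free inference go back to~\cite{bahadur,donoho}. For regression functions, lower bounds on the length of pointwise intervals were given in~\cite{barber,leebarber}, and we borrow from this line of work the idea of hiding randomness in the regression function. To our knowledge, the optimal limit and the rates for the FPR have not been studied.

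We also use several other known ideas. Pooling a tail of a distribution, and the dual use of convex majorants, come from Bayesian persuasion~\cite{gk,dm}. Learning a dual certificate on separate data appears in~\cite{ji}, and projecting a confidence ball onto a functional appears in~\cite{iw}. Indecomposability was used for identification in deconvolution in~\cite{dh}. Our logarithmic upper bound adapts Sapogov's argument for the stability of Cram\'er's theorem; see~\cite{lo}.

\noindent{\bf Notation.} We write $u_+=\max\{u,0\}$, $\one\{\cdot\}$ for the indicator function, and $*$ for convolution. $\TV$ is the total variation distance and $W_1$ is the Wasserstein distance of order one. A distribution is centered if it has zero mean. The level $\delta\in(0,\hf)$ is fixed throughout.

\begin{definition}
A confidence set is a random closed set $\Cc\subseteq[0,1]$ computed from $n$ samples. It is \emph{valid} for a parameter $\rho$ over a model $\mathcal M$ if $P^n(\rho(P)\in\Cc)\ge1-\delta$ for all $P\in\mathcal M$. The parameter is \emph{certifiable} at $P$ if some sequence of valid sets satisfies $\diam\Cc\overset{p}{\to}0$ under $P$.
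\end{definition}

\section{Problem setting}

\subsection{FPR and Bayes classifier}
Let $x\in\RR^m$ be a feature with distribution $p_x$, and let $c\in\{0,1\}$ be its class. The soft label is $y=\eta(x)$, where $\eta(x)=\Pr(c=1|x)$ is the posterior. The Bayes classifier outputs $\one\{y\ge\hf\}$. Define
\begin{align*}
g_+(u)&=(1-u)\one\{\hf\le u\le1\},\\
g_-(u)&=(1-u)\one\{\hf< u\le1\}.
\end{align*}
For a random variable $y'\in[0,1]$ with $\EE[y']<1$, or for its distribution, let
\begin{equation}
r_\pm(y')=\frac{\EE[g_\pm(y')]}{\EE[1-y']}.
\end{equation}
We assume that $p_0=\Pr(c=0)=\EE[1-y]$ is positive. The FPR of the Bayes classifier is then $\rho=r_+(y)$~\cite{jeong24}.\footnote{In~\cite{jeong24} it is further assumed that $p_0=\Pr(y<\hf)$. We do not impose this restriction, and our lower bounds refer to the model without it.}

\subsection{Noisy labels}
The dataset $\Dc=\{(x_i,\ty_i)\}_{i=1}^n$ is i.i.d.\ with distribution $P$. Some control of the tails is needed even for inference on a mean~\cite{bahadur}, so we fix a known constant $B>1$.

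\begin{definition}
The \emph{zero-mean model} $\Mz$ contains all $P$ for which $x\to y\to\ty$ is a Markov chain, $\EE[\ty|y]=y$, $\EE[\ty^4]<B^4$, and $p_0>0$. The \emph{additive model} $\Ma$ contains the $P\in\Mz$ for which $z=\ty-y$ is independent of $x$.
\end{definition}

Apart from the moment bound, $\Mz$ is the noise model of~\cite{jeong24}, and it includes binary labels. In both models $\eta(x)=\EE[\ty|x]$. Hence $P$ determines $\rho$, and the limits below are not caused by a lack of identifiability.

\subsection{Denoising}
We take $n=2N$ and split $\Dc$ into halves $\Dc_1$ and $\Dc_2$. Sums over $i$ run over $\Dc_1$. For a function $s$, let $\mathsf{nw}_s(x)$ be the average of $s(\ty)$ over the samples of $\Dc_2$ whose features are within distance $N^{-1/(m+2)}$ of $x$, with $0/0=0$. This Nadaraya--Watson estimator is universally consistent~\cite[Thm.~5.1]{gkkw}: whenever $\EE[s(\ty)^2]<\infty$,
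\begin{equation}\label{eq:nw}
\EE\big|\mathsf{nw}_s(x)-\EE[s(\ty)|x]\big|\to0,
\end{equation}
where $x$ is independent of $\Dc_2$. We denote by $\hat\eta$ the estimator for $s(u)=u$, clipped to $[0,1]$, and we set $v_i=\hat\eta(x_i)$.

\section{FPR confidence sets: Zero-mean noise}

In this section, we find the optimal confidence interval over $\Mz$. The key quantity is
\begin{equation}\label{eq:depth}
D(x)=\inf_{\theta\in\RR}\EE\big[(1+\theta(\ty-\hf))_+\,\big|\,x\big].
\end{equation}
It is the largest fraction of the labels at $x$ that can be pooled to have mean $\hf$. It is known as the zonoid depth of $\hf$~\cite{km}, or as a buffered probability of exceedance~\cite{mu}.

\begin{definition}
Let $\lambda(x)=\min\{D(x),2y,2(1-y)\}$ if $x$ is not an atom of $p_x$, and let $\lambda(x)=\one\{y=\hf\}$ if it is. Define
\begin{align}
L&=\rho-\frac{1}{2p_0}\EE\big[\lambda(x)\one\{y\ge\hf\}\big],\\
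U&=\rho+\frac{1}{2p_0}\EE\big[\lambda(x)\one\{y<\hf\}\big].
\end{align}
\end{definition}

No amount of data can exclude either of these values.

\begin{theorem}\label{thm:conv}
Let $\Cc$ be valid over the members of $\Mz$ that have a Lipschitz posterior. Then, for every $n$ and every $P\in\Mz$,
\begin{equation*}
P^n(L\in\Cc)\ge1-\delta\quad\text{and}\quad P^n(U\in\Cc)\ge1-\delta.
\end{equation*}
In particular, if $\Cc$ is an interval, it contains $[L,U]$ with probability at least $1-2\delta$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:p1}.
\end{proof}

Thus, a H\"older condition with unspecified constants, as in~\cite{jeong24}, does not help. To attain $[L,U]$, we bound $g_+$ from above by convex functions and from below by concave ones. By Jensen's inequality, zero-mean noise can only make these bounds more conservative. For an integer $T\ge2$, let $\Theta_T=\{0,\frac1T,\frac2T,\dots,T\}$. Let $\Sc_T^+$ consist of the functions of $u$ given by
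\begin{equation*}
u,\qquad 1-u,\qquad \hf(1+\theta(u-\hf))_+\quad(\theta\in\Theta_T),
\end{equation*}
and let $\Sc_T^-$ consist of
\begin{equation*}
0,\qquad 1-u-\hf(1-\theta(u-\hf))_+\quad(\theta\in\Theta_T,\ \theta\ge2).
\end{equation*}
The denoiser is used to choose among these functions.

\begin{definition}
Call $x$ frequent if it appears at least $\sqrt N$ times in $\Dc_2$. In that case, let $\mathsf{dn}(x)$ be the average of its labels in $\Dc_2$, clipped to $[0,1]$. Define functions $s^\pm_{T,x}$ as follows.
\begin{itemize}
\item If $x$ is not frequent, $s^+_{T,x}$ minimizes $\mathsf{nw}_s(x)$ over $s\in\Sc_T^+$, and $s^-_{T,x}$ maximizes it over $s\in\Sc_T^-$.
\item If $x$ is frequent, $s^+_{T,x}$ and $s^-_{T,x}$ are constants, equal to the supremum and the infimum of $g_+(u)$ over $|u-\mathsf{dn}(x)|\le N^{-1/8}$.
\end{itemize}
With $\tau=4B^2/(\delta N^{1/4})$ and $\hat p=\frac1N\sum_i(1-\ty_i)$, let
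\begin{align*}
A^+&=\min_{2\le T\le n}\Big\{\frac1N\sum_i s^+_{T,x_i}(\ty_i)+2T^2\tau\Big\},\\
A^-&=\max_{2\le T\le n}\Big\{\frac1N\sum_i s^-_{T,x_i}(\ty_i)-2T^2\tau\Big\},
\end{align*}
and $\Cc_1=\{r\in[0,1]:A^-\le r\hat p\le A^+\}$.
\end{definition}

The numerical constants here and below are chosen for short proofs and are conservative.

\begin{theorem}\label{thm:ach}
The interval $\Cc_1$ has the following properties:
\begin{enumerate}
\item {\rm(Validity):} It is valid over $\Mz$ for every $n$;
\item {\rm(Optimality):} For every $P\in\Mz$ and $\epsilon>0$, it holds that $P^n(\Cc_1\subseteq[L-\epsilon,U+\epsilon])\to1$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:p2}.
\end{proof}

By Theorems~\ref{thm:conv} and~\ref{thm:ach}, the optimal limiting length is $\EE[\lambda(x)]/(2p_0)$. It is zero on a finite feature space without ties. We next evaluate it in two other cases. Let $H_b$ be the binary entropy function in nats.

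\begin{corollary}\label{cor:ent}
Assume that $p_x$ has no atoms.
\begin{enumerate}
\item {\rm(Binary labels):} If $\ty\in\{0,1\}$, then $L=0$ and $U=\EE[\min\{y,1-y\}]/p_0$.
\item {\rm(Small noise):} Let $\ty=y+\sigma z_0$, where $z_0$ is independent of $x$ and centered, with unit variance, finite fourth moment, and distribution function $F$. If $y$ has a bounded density $f$ that is continuous at $\hf$, then
\begin{equation*}
\lim_{\sigma\to0}\frac{U-L}{\sigma}=\frac{f(\hf)}{2p_0}\int_\RR H_b(F(s))\,{\rm d}s.
\end{equation*}
\end{enumerate}
\end{corollary}
\begin{proof}
See Section~\ref{sec:pc1}.
\end{proof}

With binary labels, therefore, one cannot even certify that the FPR is positive, and the best upper bound counts every error of the Bayes classifier as a false positive. The integral in the second part is the cumulative paired entropy of~\cite{klein}. Its largest value is $\pi/\sqrt3$, attained by logistic noise.

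\section{FPR confidence sets: Additive noise}

In this section, validity and certifiability refer to $\Ma$. We denote by $\pi_0$ and $\nu$ the distributions of $y$ and $z$. A distribution $\mu$ is a \emph{factor} of $\nu$ if $\nu=\mu*\nu'$ for some distribution $\nu'$. In particular, $\nu$ is a factor of itself.

\begin{definition}
$\Rc$ is the set of the values $r_+(\pi_0*\mu)$, where $\mu$ ranges over the centered factors of $\nu$ for which $\pi_0*\mu$ is supported on $[0,1]$.
\end{definition}

However poor the denoiser is, $\nu$ is a common factor of the distributions of the labels $\ty_i$ and of the residuals $\ty_i-v_i$. We keep every FPR that is compatible with this fact.

\begin{definition}
Let $\hat Q$ and $\hat Q'$ be the empirical distributions of $\ty_i$ and of $\ty_i-v_i$. Consider triples $(\pi,\mu,\nu')$ of distributions in which $\pi$ is supported on $[0,1]$ with mean less than one, $\mu$ is supported on $[-1,1]$, and $\nu'$ is centered with fourth moment at most $(2B)^4$. A triple is \emph{feasible} if
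\begin{equation*}
\max\{W_1(\pi*\nu',\hat Q),\,W_1(\mu*\nu',\hat Q')\}<\frac{16B}{\delta\sqrt N}.
\end{equation*}
The set $\Cc_2$ is the closure of $\{r_+(\pi):(\pi,\mu,\nu')\text{ is feasible}\}$.
\end{definition}

We do not address the cost of computing $\Cc_2$. The next theorem shows that $\Rc$ is the optimal limit.

\begin{theorem}\label{thm:add}
The set $\Cc_2$ is valid for every $n$. Moreover, for every $P\in\Ma$ such that $y$ has no atoms, the following hold:
\begin{enumerate}
\item {\rm(Achievability):} $\sup_{r\in\Cc_2}\dist(r,\Rc)\overset{p}{\to}0$;
\item {\rm(Converse):} Every valid $\Cc$ satisfies $P^n(r\in\Cc)\ge1-\delta$ for all $n$ and all $r\in\Rc$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:p3}.
\end{proof}

\begin{corollary}\label{cor:fac}
Let $\nu$ be centered, with fourth moment less than $(B-1)^4$. The following are equivalent:
\begin{enumerate}
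\item The FPR is certifiable at every $P\in\Ma$ with noise distribution $\nu$ for which $y$ has no atoms;
\item $\nu$ has no nondegenerate factor supported on an interval of length less than one.
\end{enumerate}
\end{corollary}
\begin{proof}
See Section~\ref{sec:p3}.
\end{proof}

\begin{example}
By Cram\'er's theorem~\cite{lo}, every nondegenerate factor of a Gaussian distribution is Gaussian, and hence unbounded. So the FPR is certifiable when the noise is Gaussian, although the procedure is not told that it is. An exponential random variable is the sum of its integer and fractional parts on any scale, and these are independent. Hence Laplace noise has arbitrarily short factors. So does uniform noise, by dividing its range into equal parts. For these two, the FPR is in general not certifiable.
\end{example}

We now turn to rates. Gaussian noise has approximate bounded factors, and these make certification slow.

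\begin{theorem}\label{thm:log}
Let $P\in\Ma$ have $\nu=\Nc(0,\sigma^2)$ with $\sigma>0$. Assume that $y\in[\kappa,1-\kappa]$ for some $\kappa>0$, and that $y$ has a bounded density $f$ that is differentiable at $\hf$.
\begin{enumerate}
\item {\rm(Achievability):} If $\EE|\hat\eta(x)-y|=O(n^{-a})$ for some $a>0$, then $\diam\Cc_2=O_p(1/\sqrt{\ln n})$.
\item {\rm(Converse):} If $f'(\hf)+2f(\hf)\ne0$, there is $c_0>0$ such that, for all large $n$, every valid $\Cc$ satisfies
\begin{equation*}
P^n\big(\diam\Cc\ge c_0/\sqrt{\ln n}\big)\ge1-2\delta-1/n.
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:p4}.
\end{proof}

Any polynomial denoising rate suffices in the first part. Such a rate holds, for instance, for bounded features and a Lipschitz posterior~\cite[Thm.~5.2]{gkkw}.

Certification is much faster if some features determine their class. With $\sigma^2=\EE[z^2]$, we have
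\begin{equation}\label{eq:pure}
\EE[\ty(\ty-1)|x]=\sigma^2-y(1-y)\le\sigma^2.
\end{equation}
This lower bound on the noise variance is always valid, and it is tight where $y\in\{0,1\}$. Subtracting it from the squared residuals bounds the error of the denoiser.

\begin{definition}
Let $\hat\eta:\RR^m\to[0,1]$ now be any denoiser computed from $\Dc_2$, and let $t>0$. Set $K=18B^2/\sqrt\delta$,
\begin{equation*}
\Delta_i=|v_i-\hf|,\qquad w_i=\Delta_i^{-2}\one\{\Delta_i\ge t\},
\end{equation*}
and $I=\{i:\min\{v_i,1-v_i\}\le t\}$. Define
\begin{align*}
\hat\sigma^2&=\Big(\frac1{|I|}\sum_{i\in I}\ty_i(\ty_i-1)-\frac K{\sqrt{|I|}}\Big)_+,\\
\Gamma&=\frac1N\sum_i\Big[\one\{\Delta_i<t\}+w_i\big((\ty_i-v_i)^2-\hat\sigma^2\big)\Big]\\
&\quad+\frac KN\Big(\sum_iw_i^2\Big)^{1/2}+\frac K{\sqrt N},
\end{align*}
with $\hat\sigma^2=0$ if $I$ is empty. The interval $\Cc_3$ consists of the $r\in[0,1]$ such that
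\begin{equation*}
\Big|\frac1N\sum_i(1-\ty_i)\big(\one\{v_i\ge\hf\}-r\big)\Big|\le\Gamma.
\end{equation*}
\end{definition}

\begin{theorem}\label{thm:poly}
The interval $\Cc_3$ is valid for every $n$, $t$, and $\hat\eta$. Moreover, let $P\in\Ma$ be such that $\Pr(y\in\{0,1\})>0$ and $y$ has a bounded density on $(0,1)$.
\begin{enumerate}
\item {\rm(Achievability):} If $N^{-1/5}\le t\to0$ and $\Pr(\|\hat\eta-\eta\|_{L^\infty(p_x)}\le t)\to1$, then $\diam\Cc_3=O_p(t)$.
\item {\rm(Converse):} Let $\nu=\Nc(0,\sigma^2)$ with $\sigma>0$, and let the density of $y$ be bounded away from zero near $\hf$. For every $\epsilon>0$ there is $c_0>0$ such that, for all large $n$, every valid $\Cc$ satisfies
\begin{equation*}
P^n\big(\diam\Cc\ge c_0n^{-1/5}\big)\ge1-2\delta-\epsilon.
\end{equation*}
This remains true if $\nu$ is known.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:p5}.
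\end{proof}

The two bounds match when $t=N^{-1/5}$ is allowed. With the usual uniform rate $(\ln n/n)^{\beta/(2\beta+m)}$ for a posterior of smoothness $\beta$~\cite{stone}, this is the case for $\beta>m/3$. Further smoothness improves the denoiser, but it cannot shorten a valid interval.

\section{Proofs of Main Results}

\subsection{Two lemmas for the lower bounds}
Fix $n$ and $\Cc$. We say that $\Cc$ \emph{covers} $(P,r)$ if $P^n(r\in\Cc)\ge1-\delta$. This property passes to limits. Indeed, let $\Cc$ cover $(P_k,r_k)$, where $\TV(P_k,P)\to0$ and $r_k\to r$. Then $P^n(\dist(r,\Cc)\le\epsilon)\ge1-\delta$ for all $\epsilon>0$. Since $\Cc$ is closed, it covers $(P,r)$.

The first lemma shows that the Markov chain and the Lipschitz condition impose no restriction. The idea is to encode $x$ in the remote digits of the soft label.

\begin{lemma}\label{lem:code}
Let $P$ be any distribution of $(x,\ty)$ such that $\EE[\ty^4]<B^4$, $y'=\EE[\ty|x]\in[0,1]$, and $\EE[y']<1$. Every $\Cc$ as in Theorem~\ref{thm:conv} covers $(P,r_+(y'))$ and $(P,r_-(y'))$.
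\end{lemma}
\begin{proof}
We treat $r_+$. For $r_-$, replace $y'\ge\hf$ by $y'>\hf$. Let $Q_x$ be the distribution of $\ty$ given $x$, and fix a small $\epsilon>0$. The interval $[(1-\epsilon)y',(1-\epsilon)y'+\epsilon]$ has midpoint $\hf+(1-\epsilon)(y'-\hf)$. Take its upper half if $y'\ge\hf$, and its lower half otherwise. Let $\ell(x)$ be the least integer $\ell$ such that this half contains $[\ell\epsilon/4,(\ell+1)\epsilon/4]$.

Shift the dyadic grids of $\RR^m$ by a uniform vector in $[0,1]^m$. A fixed point is within $4^{-j}$ of the boundary of its cube of side $2^{-j}$ with probability at most $2m2^{-j}$. By the Borel--Cantelli lemma and Fubini's theorem, we can fix a shift such that, for $p_x$-almost every $x$, this happens for only finitely many $j$.

Let $m_4(x)=\EE[\ty^4|x]$, and choose $M\ge1$ with $M\Pr(m_4(x)>M)\le\epsilon$. By inner regularity, there are an integer $j_0$ and a compact set $S\subseteq\{m_4\le M\}$ such that:
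\begin{itemize}
\item $M\Pr(x\notin S)\le2\epsilon$;
\item $\ell$ is continuous on $S$, and hence Lipschitz on $S$, since it takes finitely many values;
\item for all $j\ge j_0$, each point of $S$ is at least $4^{-j}$ from the boundary of its cube of level $j$.
\end{itemize}
Take a large integer base $b\ge4$. Using digits in $\{1,\dots,b-2\}$, number the cubes of level zero that meet $S$, and number the children of each cube. Let $e_j(x)$ be the digit of the cube of level $j$ that contains $x$, and let $\iota(x)=\sum_{j\ge0}e_j(x)b^{-j-1}$. Then $\iota:S\to(0,1)$ is injective. If $x,x'\in S$ are first separated at level $j$, then $|\iota(x)-\iota(x')|\le4^{-j}$ and $\|x-x'\|\ge4^{-j-j_0}$. So $\iota$ is Lipschitz.

It follows that $\eta_\epsilon=(\ell+\iota)\epsilon/4$ is Lipschitz and injective on $S$. Extend it to a Lipschitz function from $\RR^m$ to $[0,1]$. On $S$ we have $\eta_\epsilon=(1-\epsilon)y'+\epsilon q$ for some $q(x)\in[0,1]$. Given a soft label $u$, draw the noisy label from
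\begin{equation*}
(1-\epsilon)Q_x+\epsilon\,{\rm Bernoulli}(q(x))
\end{equation*}
if $u=\eta_\epsilon(x)$ for some $x\in S$, and from ${\rm Bernoulli}(u)$ otherwise. This is well defined by injectivity, and the label has mean $u$.

Together with $p_x$ and $\eta_\epsilon$, this defines a distribution $P_\epsilon$. Its fourth moment is at most $\EE[\ty^4]+3\epsilon$, so $P_\epsilon\in\Mz$ for small $\epsilon$. Also $\TV(P_\epsilon,P)\le3\epsilon$. On $S$, $\eta_\epsilon$ is within $\epsilon$ of $y'$ and lies strictly on the chosen side of $\hf$. Hence $\rho(P_\epsilon)\to r_+(y')$ as $\epsilon\to0$, and we pass to the limit.
\end{proof}

The second lemma moves an independent random variable into the posterior.

\begin{lemma}\label{lem:mix}
Let $\omega$ be independent of $x$. Given $(x,\omega)$, let $\ty$ have a distribution $Q_{x,\omega}$ with mean $y'=y'(x,\omega)\in[0,1]$. Assume that $Q_{x,\omega}$ does not depend on $\omega$ at the atoms of $p_x$, that $\EE[\ty^4]<B^4$, and that $\EE[y']<1$. Let $\bar P$ be the distribution of $(x,\ty)$.
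\begin{enumerate}
\item Every $\Cc$ as in Theorem~\ref{thm:conv} covers $(\bar P,r_\pm(y'))$.
\item If $\ty-y'$ is independent of $(x,\omega)$, then every $\Cc$ that is valid over the members of $\Ma$ with noise distributed as $\ty-y'$ covers $(\bar P,r_+(y'))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Attach independent copies of $\omega$ to the dyadic cubes of side $2^{-j}$, and let $\omega_j(x)$ be the copy attached to the cube of $x$. Given these copies, let $P_j$ be the distribution in which $x\sim p_x$ and $\ty\sim Q_{x,\omega_j(x)}$.

Let $q_j$ be the probability that two independent features are both non-atoms and lie in the same cube. These events decrease to a null event, so $q_j\to0$. If no two of the $n$ features collide in this way, then after averaging over the copies the labels have the same conditional distribution as under $\bar P^n$. Therefore
\begin{equation*}
\TV(\EE[P_j^n],\bar P^n)\le n^2q_j\to0.
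\end{equation*}

Let $\phi(x,\omega)$ be integrable and free of $\omega$ at the atoms. Then
\begin{equation*}
\int\phi(x,\omega_j(x))\,p_x({\rm d}x)\overset{p}{\to}\EE[\phi(x,\omega)].
\end{equation*}
For bounded $\phi$ this holds because the variance is at most $q_j\sup\phi^2$, and the general case follows by truncation. We apply it to $y'$, to $g_\pm(y')$, and to the fourth moment of $Q_{x,\omega}$.

Let $r$ be the value in the claim, and fix $\epsilon>0$. With probability tending to one, $P_j$ satisfies the two moment conditions, and its corresponding value $r_j$ is within $\epsilon$ of $r$. In that case $\Cc$ covers $(P_j,r_j)$, by Lemma~\ref{lem:code} in part 1) and by validity in part 2). Averaging and letting $j\to\infty$ gives $\bar P^n(\dist(r,\Cc)\le\epsilon)\ge1-\delta$. Finally, let $\epsilon\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}\label{sec:p1}
We first verify the pooling interpretation of~\eqref{eq:depth}. Let $Q_x$ be the distribution of $\ty$ given $x$, and suppose that $y<\hf$. Let $q$ be the conditional quantile function of $\xi=\ty-\hf$, and let $H(p)=\int_{1-p}^1q(u)\,{\rm d}u$. The function $H$ is continuous and concave, with $H(0)=0>H(1)$. So
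\begin{equation}\label{eq:pstar}
p^*=\max\{p:H(p)\ge0\}
\end{equation}
satisfies $p^*<1$ and $H(p^*)=0$. For every $\theta$,
\begin{equation*}
\EE[(1+\theta\xi)_+|x]\ge p^*+\theta H(p^*)=p^*.
\end{equation*}
For $p\in(p^*,1)$ we have $H(p)<0$, and hence $q(1-p)<0$. The choice $\theta=-1/q(1-p)$ gives $\EE[(1+\theta\xi)_+|x]=p+\theta H(p)\le p$. Thus $D(x)=p^*$, and the infimum in~\eqref{eq:depth} can be restricted to $\theta\ge0$.

Consequently, there is a distribution $Q_x^0$ with mean $\hf$ and $D(x)Q_x^0\le Q_x$, namely the normalized upper tail of mass $D(x)$. If $D(x)=0$, any choice works. For $y>\hf$ we use the lower tail. For $y=\hf$ we have $D(x)=1$, and we take $Q_x^0=Q_x$. These choices are measurable in $x$, since quantile functions are. As $\lambda\le D$, we can write
\begin{equation*}
Q_x=\lambda Q_x^0+(1-\lambda)Q_x^1
\end{equation*}
for a distribution $Q_x^1$. If $y=\hf$, then $\lambda=1$. Otherwise, the mean of $Q_x^1$ is
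\begin{equation*}
y^1=\hf+\frac{y-\hf}{1-\lambda}.
\end{equation*}
It lies strictly on the same side of $\hf$ as $y$, and it belongs to $[0,1]$ because $1-\lambda\ge|2y-1|$.

Let $\omega$ be uniform on $(0,1)$. Set $Q_{x,\omega}=Q_x^0$ if $\omega<\lambda(x)$, and $Q_{x,\omega}=Q_x^1$ otherwise. At the atoms $\lambda\in\{0,1\}$, so Lemma~\ref{lem:mix} applies with $\bar P=P$. Since $(1-\lambda)(1-y^1)=1-y-\lambda/2$, we obtain
\begin{align}
\EE[g_+(y')|x]&=g_+(y)+\tfrac\lambda2\one\{y<\hf\},\label{eq:up}\\
\EE[g_-(y')|x]&=g_+(y)-\tfrac\lambda2\one\{y\ge\hf\}.\label{eq:low}
\end{align}
Moreover, $\EE[1-y']=p_0$. Hence $r_+(y')=U$ and $r_-(y')=L$, which proves Theorem~\ref{thm:conv}.

\subsection{Proof of Theorem~\ref{thm:ach}}\label{sec:p2}
1) {\em(Validity).} The functions in $\Sc_T^+$ are convex, and they are at least $g_+$ on $[0,1]$. Those in $\Sc_T^-$ are concave, and they are at most $g_-$ on $[0,1]$. For the latter, note that the nonzero ones equal $(u-\hf)(\theta/2-1)\le0$ when $u\le\hf$. By Jensen's inequality,
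\begin{equation}\label{eq:jensen}
\EE[s^-_{T,x}(\ty)|x,\Dc_2]\le g_+(y)\le\EE[s^+_{T,x}(\ty)|x,\Dc_2]
\end{equation}
if $x$ is not frequent. If $x$ is frequent, \eqref{eq:jensen} can fail only when $|\mathsf{dn}(x)-y|>N^{-1/8}$, and then by at most $\hf$. Let $b$ be the $p_x$-mass of such points. Chebyshev's inequality, applied given the features of $\Dc_2$, shows that a fixed atom is such a point with probability at most $\EE[\ty^2|x]N^{-1/4}$. Hence $\EE[b]\le B^2N^{-1/4}$ and $\Pr(b>\tau)\le\delta/4$.

Every function $s^\pm_{T,x}$ is bounded in absolute value by $T(1+|u|)$, so its second moment is at most $4T^2B^2$. For each sign, the probability that for some $T$ the average over $\Dc_1$ is more than $T^2\tau$ from its mean given $\Dc_2$ is at most
\begin{equation*}
\sum_{T\ge2}\frac{4B^2}{NT^2\tau^2}\le\frac\delta4.
\end{equation*}
Likewise, $\Pr(|\hat p-p_0|>\tau)\le\delta/4$. Outside these four events, since $2T^2\ge T^2+2$,
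\begin{equation*}
A^-\le\rho p_0-\tau\le\rho\hat p\le\rho p_0+\tau\le A^+.
\end{equation*}

2) {\em(Optimality).} Let $x$ not be an atom. We claim that, as $T\to\infty$, $\min_{s\in\Sc_T^+}\EE[s(\ty)|x]$ and $\max_{s\in\Sc_T^-}\EE[s(\ty)|x]$ tend to the right sides of~\eqref{eq:up} and~\eqref{eq:low}. The expectations are continuous in $\theta$, so in the limit the grid may be replaced by a half-line.

If $y\ge\hf$, the minimum is $1-y$. If $y<\hf$, it tends to $\min\{y,1-y,D/2\}=\lambda/2$ by Section~\ref{sec:p1}. If $y\le\hf$, the maximum is zero. If $y>\hf$, it tends to
\begin{equation*}
1-y-\hf\min\Big\{2(1-y),\ \inf_{\theta\ge2}\EE[(1-\theta\xi)_+|x]\Big\}.
\end{equation*}
This equals $1-y-\lambda/2$, because for $\theta<2$ we have $\EE[(1-\theta\xi)_+|x]\ge1-\theta(y-\hf)\ge2(1-y)$. The claim follows. The minimum and the maximum lie in $[0,1]$, so their integrals over the non-atoms also converge.

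Now fix $T$. At a point that is not frequent, the conditional mean of the selected function is within $2\max_s|\mathsf{nw}_s(x)-\EE[s(\ty)|x]|$ of the optimum. By~\eqref{eq:nw}, this tends to zero in mean. The frequent points that are not atoms form a $p_x$-null set.

Each atom is frequent with probability tending to one, and $\mathsf{dn}(x)\overset{p}{\to}y$ there. Since $g_+$ is upper semicontinuous and $g_-\le g_+$ is lower semicontinuous, we get $s^+_{T,x}\le g_+(y)+o_p(1)$ and $s^-_{T,x}\ge g_-(y)-o_p(1)$. At an atom, $g_+(y)$ and $g_-(y)$ are the right sides of~\eqref{eq:up} and~\eqref{eq:low}.

We integrate over $x$, let $n\to\infty$, and then let $T\to\infty$. This gives $A^+\le p_0U+o_p(1)$ and $A^-\ge p_0L-o_p(1)$. Since $\hat p\overset{p}{\to}p_0$, Theorem~\ref{thm:ach} follows.

\subsection{Proof of Corollary~\ref{cor:ent}}\label{sec:pc1}
For binary labels, \eqref{eq:pstar} and its mirror image give $D=2\min\{y,1-y\}$. This proves the first part.

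For the second part, let $q$ be the quantile function of $z_0$, and let $d(s)=\inf_\theta\EE[(1+\theta(z_0-s))_+]$. Then $D(x)=d((\hf-y)/\sigma)$, and hence
\begin{equation}\label{eq:width}
\frac{U-L}\sigma=\frac1{2p_0}\int f(\hf-\sigma s)\min\{d(s),1-2\sigma|s|\}\,{\rm d}s,
\end{equation}
where $f=0$ outside $[0,1]$. For $s>0$ and $p\in(0,1]$, \eqref{eq:pstar} shows that $d(s)\ge p$ if and only if $s\le\frac1p\int_{1-p}^1q$. By Fubini's theorem,
\begin{align*}
\int_0^\infty d(s)\,{\rm d}s&=\int_0^1\frac1p\int_{1-p}^1q(u)\,{\rm d}u\,{\rm d}p\\
&=-\int_0^1q(u)\ln(1-u)\,{\rm d}u.
\end{align*}
Adding the symmetric formula for $s<0$ and integrating by parts gives
\begin{equation*}
\int_\RR d(s)\,{\rm d}s=\int_0^1q(u)\ln\frac u{1-u}\,{\rm d}u=\int_\RR H_b(F(s))\,{\rm d}s.
\end{equation*}
The boundary terms vanish because $q$ is monotone and square integrable. By the Cauchy--Schwarz inequality, the middle integral is at most $\pi/\sqrt3$. Dominated convergence in~\eqref{eq:width} completes the proof.

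\subsection{Proofs of Theorem~\ref{thm:add} and Corollary~\ref{cor:fac}}\label{sec:p3}
{\em(Validity).} Condition on $\Dc_2$, and let $\mu$ be the distribution of $y-\hat\eta(x)$. The labels have distribution $\pi_0*\nu$, and the residuals have distribution $\mu*\nu$. These two distributions and $\nu$ have fourth moments at most $(2B)^4$. For a distribution function $F$ with this property, the expected $W_1$ distance to its empirical version is at most
\begin{equation*}
\int\!\sqrt{\frac{F(1-F)}N}\le\frac2{\sqrt N}\int_0^\infty\!\!\min\Big\{1,\frac{4B^2}{s^2}\Big\}{\rm d}s=\frac{8B}{\sqrt N}.
\end{equation*}
By Markov's inequality, $(\pi_0,\mu,\nu)$ is feasible with probability at least $1-\delta$.

1) {\em(Achievability).} The same bound shows that every feasible triple satisfies
\begin{equation}\label{eq:feas}
W_1(\pi*\nu',\pi_0*\nu)\le\epsilon,\qquad W_1(\mu*\nu',\nu)\le\epsilon,
\end{equation}
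with a common $\epsilon=O_p(N^{-1/2}+\EE|\hat\eta(x)-y|)$. By~\eqref{eq:nw}, $\epsilon=o_p(1)$. It therefore suffices to consider a deterministic sequence of triples that satisfy~\eqref{eq:feas} with $\epsilon\to0$, and to find a subsequence along which $r_+(\pi)$ tends to a point of $\Rc$.

By tightness, a subsequence converges weakly to some $(\pi,\mu,\nu')$. The moment bound ensures that $\nu'$ is centered. In the limit, $\mu*\nu'=\nu$ and $\pi*\nu'=\pi_0*\mu*\nu'$. In particular, $\mu$ is a centered factor of $\nu$. The characteristic function of $\nu'$ is nonzero near the origin, so those of $\pi$ and $\pi_0*\mu$ agree there. Both are entire, because the supports are bounded. Hence $\pi=\pi_0*\mu$ and $r_+(\pi)\in\Rc$. Since $\pi_0$ has no atoms, neither has $\pi$. So $r_+$ converges to $r_+(\pi)$ along the subsequence.

2) {\em(Converse).} Let $\nu=\mu*\nu'$ as in the definition of $\Rc$. Take $\omega\sim\mu$, $y'=y+\omega$, and $\ty=y'+z'$ with an independent $z'\sim\nu'$. Since $y$ has no atoms, neither has $p_x$. Lemma~\ref{lem:mix} applies with $\bar P=P$, and Theorem~\ref{thm:add} follows.

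{\em(Corollary~\ref{cor:fac}).} Theorem~\ref{thm:add} and $\delta<\hf$ show that the FPR is certifiable if and only if $\Rc=\{\rho\}$. Since $\pi_0$ is nondegenerate, each $\mu$ in the definition of $\Rc$ is supported on an interval of length less than one. So 2) implies 1).

Conversely, let $\mu$ be a centered factor whose support has endpoints $-a<0<b$, with $a+b<1$. If $a<\hf$, take $y$ uniform on
\begin{equation*}
\big(\max\{a,\hf-b\},\ \min\{\hf,1-b\}\big).
\end{equation*}
Then $\rho=0<r_+(\pi_0*\mu)$. If $a\ge\hf$, take $y$ uniform on $(a,1-b)$. Then $\rho=1>r_+(\pi_0*\mu)$. In both cases $\pi_0*\mu$ is supported on $[0,1]$, so $\Rc$ has at least two points.

\subsection{Proof of Theorem~\ref{thm:log}}\label{sec:p4}
The next two lemmas determine how large the variance of a bounded approximate factor of a Gaussian distribution can be.

\begin{lemma}\label{lem:cramer}
Fix $\sigma>0$, and let $\epsilon=e^{-8\sigma^2R^2}$ with $R$ sufficiently large. If $\mu$ is supported on $[-1,1]$ and $W_1(\mu*\nu',\Nc(0,\sigma^2))\le\epsilon$ for some $\nu'$, then $\mu$ has variance at most $4/R$.
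\end{lemma}
\begin{proof}
Let $\omega\sim\mu$ and $z'\sim\nu'$ be independent. Couple $X=\omega+z'$ with $Z\sim\Nc(0,\sigma^2)$ so that $\EE|X-Z|\le\epsilon$. Put $M=4\sigma^2R$, $E=\{|z'|\le M\}$, and
\begin{equation*}
E'=\{|Z|\le M-2,\ |X-Z|\le1\}\subseteq E.
\end{equation*}
The complement of $E'$ has probability $q\le e^{-8\sigma^2R^2+O(R)}$. Let $\zeta$ be complex with $|\zeta|\le R$. Splitting along $E'$ gives
\begin{align*}
&\big|\EE[e^{\zeta X}\one_E]-\EE[e^{\zeta Z}]\big|\\
&\quad\le Re^{RM}\epsilon+e^{R(M+1)}q+e^{\sigma^2R^2}\sqrt q\\
&\quad\le e^{-3\sigma^2R^2+O(R)},
\end{align*}
where the third term uses the Cauchy--Schwarz inequality. On the other hand, $|\EE[e^{\zeta Z}]|\ge e^{-\sigma^2R^2/2}$. So for large $R$,
\begin{equation*}
\EE[e^{\zeta\omega}]\,\EE[e^{\zeta z'}\one_E]=\EE[e^{\zeta X}\one_E]\ne0.
\end{equation*}
Thus $\ln\EE[e^{\zeta\omega}]$ is analytic on $|\zeta|<R$, vanishes at zero, and has real part at most $R$. By Carath\'eodory's inequality, its coefficient of $\zeta^2$ has modulus at most $2R/R^2$. This coefficient is half the variance of $\mu$.
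\end{proof}

\begin{lemma}\label{lem:binom}
Fix $a>0$. Let $k=\lfloor aR\rfloor$, and let $\mu$ be the distribution of a sum of $k$ independent variables that are uniform on $\{-1/R,1/R\}$. For large $R$, there is a symmetric distribution $\nu'$ on $[-R/2,R/2]$ with $\TV(\mu*\nu',\Nc(0,1))\le e^{-R^2/9}$.
\end{lemma}
\begin{proof}
On the strip $|{\rm Im}\,\zeta|\le R$, we have ${\rm Re}\cosh(\zeta/R)\ge\cos1>\hf$. Hence
\begin{equation*}
\Lambda(\zeta)=\zeta^2/2-k\ln\cosh(\zeta/R)
\end{equation*}
is analytic there, and $|\Lambda''-1|\le\gamma$, where $\gamma=4k/R^2\to0$. Define the real and even function
\begin{equation*}
p(s)=\frac1{2\pi{\rm i}}\int_{-{\rm i}R}^{{\rm i}R}e^{\Lambda(\zeta)-\zeta s}\,{\rm d}\zeta.
\end{equation*}
Convolution with $\mu$ multiplies the integrand by $\cosh^k(\zeta/R)$. With $\varphi$ the standard Gaussian density, it follows that
\begin{equation}\label{eq:inv}
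\sup_s|(\mu*p)(s)-\varphi(s)|=O(e^{-R^2/2}).
\end{equation}

We now show that $p(s)>0$ for $|s|\le R/2$. Let $\psi(\zeta)=\Lambda(\zeta)-\zeta s$, and let $\theta$ minimize the strictly convex function $\psi$ on $\RR$. For real $u$, we have $(1-\gamma)u^2/2\le\Lambda(u)\le u^2/2$. For large $R$, therefore, $|\theta|\le R$ and
\begin{equation*}
-R^2/7\le\psi(\theta)\le-s^2/2.
\end{equation*}
Also $\psi\le0$ between $0$ and $\theta$. For real $u$ and $|v|\le R$, Taylor's theorem gives
\begin{equation*}
|\psi(u+{\rm i}v)-\psi(u)-{\rm i}v\psi'(u)+v^2/2|\le\gamma v^2/2.
\end{equation*}
Move the contour to ${\rm Re}\,\zeta=\theta$. The two horizontal segments contribute $O(Re^{-R^2/3})=o(e^{\psi(\theta)})$. On the vertical segment we use $\psi'(\theta)=0$. Uniformly in $|s|\le R/2$, this yields
\begin{equation*}
p(s)=\big((2\pi)^{-1/2}+o(1)\big)e^{\psi(\theta)}.
\end{equation*}
In particular, $0<p(s)\le e^{-s^2/2}$ on this range.

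Let $p_1$ be the restriction of $p$ to $[-R/2,R/2]$. Since $\mu$ is supported on $[-a,a]$, we have $\mu*p_1=\mu*p$ on $|s|\le R/2-a$. Outside this interval, both $\mu*p_1$ and $\varphi$ have mass at most $e^{-R^2/8+O(R)}$. With~\eqref{eq:inv}, we get $\|\mu*p_1-\varphi\|_1\le e^{-R^2/8+O(R)}$. Normalizing $p_1$ gives $\nu'$.
\end{proof}

We now prove the theorem. Let $G(s)=\EE[g_+(y+s)]$. For $|s|<\kappa$,
\begin{align*}
G(s)&=G(0)-s\Pr(y\ge\hf)\\
&\quad+\int_0^s(\hf+u-s)f(\hf-u)\,{\rm d}u.
\end{align*}
Hence, with $J=-(f'(\hf)+2f(\hf))/4$,
\begin{equation}\label{eq:G}
G(s)=G(0)+G'(0)s+Js^2+o(s^2).
\end{equation}
Since $G$ is bounded, the remainder is also $O(s^2)$ on all of $[-1,1]$.

1) {\em(Achievability).} Fix $0<a'<\min\{a,\hf\}$. With probability tending to one, all feasible triples satisfy~\eqref{eq:feas} with $\epsilon=n^{-a'}$. Define $R$ as in Lemma~\ref{lem:cramer}, so that $R$ is of order $\sqrt{\ln n}$. The mean of $\mu$ is at most $\epsilon$ in absolute value, and its variance is at most $4/R$. By~\eqref{eq:G},
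\begin{equation}\label{eq:step1}
\int g_+\,{\rm d}(\pi_0*\mu)=\int G\,{\rm d}\mu=\rho p_0+O(1/R).
\end{equation}

We next compare $\pi$ with $\pi_0*\mu$. Write $\chi_\pi$ for the characteristic function of $\pi$. For $|u|\le R$, \eqref{eq:feas} gives
\begin{align*}
|\chi_{\nu'}(u)|&\ge e^{-\sigma^2R^2/2}-\epsilon R\ge\hf\epsilon^{1/16},\\
|\chi_{\nu'}(u)|&\,|\chi_\pi(u)-\chi_{\pi_0*\mu}(u)|\le2\epsilon|u|.
\end{align*}
The density of $\pi_0*\mu$ is at most $\|f\|_\infty$. By Esseen's smoothing inequality~\cite[Sec.~XVI.3]{feller}, the two distribution functions differ by at most
\begin{equation*}
\frac1\pi\int_{-R}^R\frac{|\chi_\pi(u)-\chi_{\pi_0*\mu}(u)|}{|u|}\,{\rm d}u+\frac{24\|f\|_\infty}{\pi R}=O(1/R).
\end{equation*}
Since $g_+$ has bounded variation, \eqref{eq:step1} implies $\int g_+\,{\rm d}\pi=\rho p_0+O(1/R)$. The means of $\pi$ and $\pi_0$ differ by at most $\epsilon$. Thus $r_+(\pi)=\rho+O(1/R)$, uniformly over the feasible triples.

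2) {\em(Converse).} Apply Lemma~\ref{lem:binom} with $a=\kappa/\sigma$ and $R=\sqrt{18\ln n}$, and multiply both factors by $\sigma$. We obtain independent symmetric variables $\omega\in[-\kappa,\kappa]$ and $z'$ whose sum is within $n^{-2}$ of $\nu$ in total variation. Set $y'=y+\omega\in[0,1]$ and $\ty=y'+z'$. Then $\TV(\bar P^n,P^n)\le1/n$.

Since $|\ty|=O(R)$, its fourth moment exceeds that under $P$ by at most $O(R^4n^{-2})$. So for large $n$, Lemma~\ref{lem:mix} shows that $\Cc$ covers $(\bar P,r_+(y'))$. Therefore, under $P^n$, the set $\Cc$ contains both $\rho$ and $r_+(y')$ with probability at least $1-2\delta-1/n$.

Finally, $\EE[\omega^2]=(1+o(1))\sigma\kappa/R$ and $\EE[\omega^4]\le3\EE[\omega^2]^2$. By~\eqref{eq:G},
\begin{equation*}
r_+(y')-\rho=\frac{\EE[G(\omega)]-G(0)}{p_0}=(J+o(1))\frac{\sigma\kappa}{p_0R}.
\end{equation*}
Since $J\ne0$, this proves Theorem~\ref{thm:log}.

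\subsection{Proof of Theorem~\ref{thm:poly}}\label{sec:p5}
{\em(Validity).} We write
\begin{align*}
&(1-\ty_i)\big(\one\{v_i\ge\hf\}-\rho\big)\\
&\quad=(1-y_i)\big(\one\{v_i\ge\hf\}-\one\{y_i\ge\hf\}\big)+e_i,
\end{align*}
where $e_i=g_+(y_i)-\rho(1-y_i)-z_i(\one\{v_i\ge\hf\}-\rho)$. If the two indicators differ, then $|y_i-v_i|\ge\Delta_i$. So the first term on the right has absolute value at most
\begin{equation}\label{eq:flip}
\one\{\Delta_i<t\}+w_i(y_i-v_i)^2.
\end{equation}

Recall that $\EE[z^4]\le(2B)^4$. Given $\Dc_2$, the $e_i$ are i.i.d.\ and centered, with variance at most $9B^2$. Given $\Dc_2$ and all the features, $(\ty_i-v_i)^2$ has mean $(y_i-v_i)^2+\sigma^2$, and both $(\ty_i-v_i)^2$ and $\ty_i(\ty_i-1)$ have variance at most $(3B)^4=K^2\delta/4$. By Chebyshev's inequality and~\eqref{eq:pure}, each of the following holds with probability at least $1-\delta/4$:
\begin{gather*}
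\Big|\sum_ie_i\Big|\le K\sqrt N,\qquad\hat\sigma^2\le\sigma^2,\\
\Big|\sum_iw_i\big[(\ty_i-v_i)^2-(y_i-v_i)^2-\sigma^2\big]\Big|\le K\Big(\sum_iw_i^2\Big)^{\frac12}.
\end{gather*}
Together with~\eqref{eq:flip}, these three inequalities imply $\rho\in\Cc_3$.

1) {\em(Achievability).} We work on the event that $|v_i-y_i|\le t$ for all $i$. Let $d_i=|y_i-\hf|$, so that $\Pr(d_i\le s)=O(s)$. If $\Delta_i<t$, then $d_i<2t$. Also $w_i\le4/\max\{t,d_i\}^2$. Taking expectations of these bounds gives
\begin{gather*}
\frac1N\sum_i\one\{\Delta_i<t\}=O_p(t),\\
\frac1N\sum_iw_i=O_p(t^{-1}),\qquad\frac1N\sum_iw_i^2=O_p(t^{-3}).
\end{gather*}
The set $I$ contains every $i$ with $y_i\in\{0,1\}$, so $N/|I|=O_p(1)$. Its other elements satisfy $0<\min\{y_i,1-y_i\}\le2t$, and there are $O_p(Nt)$ of them. By~\eqref{eq:pure},
\begin{equation*}
(\sigma^2-\hat\sigma^2)_+=O_p(t^2+N^{-1/2})=O_p(t^2).
\end{equation*}
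Combining these bounds with the variance bound above yields
\begin{equation*}
\Gamma_+=O_p\big(t+t^{-1}t^2+(Nt^3)^{-1/2}+N^{-1/2}\big)=O_p(t),
\end{equation*}
because $Nt^5\ge1$. Finally, $\diam\Cc_3\le2\Gamma_+/|\hat p|$ and $\hat p\overset{p}{\to}p_0$.

2) {\em(Converse).} Let $s=an^{-1/5}$ for a small $a>0$, and let $\omega$ be uniform on $\{-1,1\}$. Set
\begin{equation*}
y'=y+s\omega\one\{\hf-s<y<\hf\},\qquad\ty=y'+z,
\end{equation*}
with the same noise distribution $\nu$. The probability $q=\Pr(\hf-s<y<\hf)$ is of order $s$. The atoms of $p_x$ have $y\in\{0,1\}$, so they are not perturbed. For large $n$, the fourth moment remains below $B^4$. By Lemma~\ref{lem:mix}, $\Cc$ covers $(\bar P,r_+(y'))$, even if it is valid only for the noise distribution $\nu$.

Half of the perturbed soft labels move above $\hf$, and $\EE[y']=\EE[y]$. Hence
\begin{equation*}
r_+(y')-\rho\ge\frac{q(\hf-s)}{2p_0},
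\end{equation*}
which is of order $s$. A direct Gaussian computation gives the chi-squared divergence
\begin{equation*}
\chi^2(\bar P\|P)=q\big(\cosh(s^2/\sigma^2)-1\big)=O(a^5/n).
\end{equation*}
Since $4\TV(\bar P^n,P^n)^2\le(1+\chi^2(\bar P\|P))^n-1$, a small enough $a$ gives $\TV(\bar P^n,P^n)\le\epsilon$. Under $P^n$, the set $\Cc$ then contains both $\rho$ and $r_+(y')$ with probability at least $1-2\delta-\epsilon$. This proves Theorem~\ref{thm:poly}.

\end{document}
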